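# Stackelberg vs. Learning in the Lottery Colonel Blotto Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stackelberg equilibrium of the Lottery Colonel Blotto game describes a leader who fixes an allocation and a follower who answers it optimally. When the contest recurs, followers learn from experience instead. In general-sum games, a leader can often manipulate a learner and earn more than the Stackelberg value.

We show that gradient-based learning rules this out in the two-player game, for arbitrary budgets and positive battlefield values. Against any follower with sublinear linearized regret, the leader's best long-run average utility is exactly the one-shot Stackelberg value. Our main result is a follower algorithm for a known horizon $T$. It has $O(\log T)$ regret, which is the optimal worst-case order, and it holds the leader's total utility to at most $T+C$ times the Stackelberg value. The constant $C$ depends only on the budget ratio. Neither bound depends on the number of battlefields, and the algorithm knows neither the leader's values nor its budget.

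In contrast, every mean-based follower can be exploited for a linear extra gain whenever the Stackelberg equilibrium is not a Nash equilibrium. We also extend the guarantee for gradient-based learning to identical budgeted followers, to heterogeneous followers with linear costs, and, for one follower, to Tullock exponents at most one.

## 1 Introduction

Firms that compete for customers must divide limited budgets among many markets. The *Lottery Colonel Blotto game* models this by splitting each battlefield in proportion to the resources placed on it [Friedman, 1958].

Liu et al. [2024] study the sequential version, motivated by large enterprises whose allocations are answered by smaller retailers. They compute the leader's optimal pure commitment. They also show that the resulting equilibrium is a Nash equilibrium only in exceptional cases.

The second finding raises a concern about the first. Outside those cases, the leader's commitment is not a best response to the follower's answer. Advertising budgets are reset every day, and a retailer adjusts gradually, often through a learning algorithm. The leader could therefore train the follower, deviate, collect a gain and start again. Manipulation of this kind beats the Stackelberg value in general games [Braverman et al., 2018; Deng et al., 2019]. If it succeeds here, the one-shot analysis understates the advantage of a strategic leader.

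The general defense is to minimize swap regret, but its known rates are poor for allocations over many battlefields. Even for smooth and strongly convex losses, the bound of Fishelson et al. [2025] in dimension $d$ is $\tilde O(T^{d/(d+2)})$. We show that the Lottery Colonel Blotto game needs no such defense. Ordinary gradient methods already suffice, and a suitable follower limits the leader's entire gain from manipulation to a constant.

### 1.1 Our Contribution

Let $\mathrm{Val}$ be the leader's one-shot Stackelberg utility, and let $s$ be its fraction of the total budget. Our upper bounds hold even if the leader sees the follower's current allocation and moves its own budget between rounds. The first three results concern one follower.

- Against every follower with sublinear linearized regret, the leader's optimal total utility is $T\cdot\mathrm{Val}\pm o(T)$. Every strategy that attains it keeps the outcome near the Stackelberg outcome in almost all rounds (Theorem 1).
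- We construct a follower whose regret is at most $48\ln T+19$ times its total value, and against whom the leader earns at most
$$\Big(T+\frac{96}{s}\ln\frac2s\Big)\mathrm{Val}.$$
The follower uses only $T$ and its own budget, values and realized shares (Theorem 2). Logarithmic regret is unavoidable, already with two battlefields (Proposition 1).
- If the Stackelberg equilibrium is not a Nash equilibrium, the leader earns $T\cdot\mathrm{Val}+\Omega(T)$ against every mean-based follower (Theorem 3).
- Gradient learning also confines the leader to what one-shot commitment achieves in three further models: identical budgeted followers, heterogeneous followers with linear costs, and one follower under Tullock exponents in $(0,1]$ (Theorems 4–6).

### 1.2 Related Work

**Lottery Colonel Blotto Games.** Kim et al. [2018], Kovenock and Rojo Arjona [2019] and Li and Zheng [2022] analyze best responses and Nash equilibria. Our description of the optimal commitment reparametrizes the solution of Liu et al. [2024]. Working with shares and inverting best responses are established techniques for single contests [Cornes and Hartley, 2005; Hinnosaar, 2024].

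**Strategizing against Learners.** Deng et al. [2019] show that in finite games no-swap-regret learners hold the leader to the Stackelberg value, while mean-based learners may not. The swap-regret algorithms of Dagan et al. [2024] and Peng and Rubinstein [2024] handle large action sets, but need $\exp(\Omega(1/\varepsilon))$ rounds to reach average regret $\varepsilon$. Fikioris et al. [2026] obtain non-manipulability in budgeted games through calibration.

**Robustness of Gradient Methods.** The closest work concerns auctions. Kumar et al. [2024] prove that a seller cannot manipulate gradient ascent in first-price auctions. Zhao [2026] and Cai et al. [2026] extend this to all algorithms with sublinear linearized regret, and Cai et al. ask whether such results hold in other economic settings. We borrow from these papers the idea of charging the leader's gain to linearized regret against one comparator.

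Cai et al. also obtain constant excess revenue with $\tilde O(\sqrt T)$ regret when the value distribution is known. They use the fact that their comparator, bidding zero, is known in advance. Our comparator depends on the leader's private values and budget, so the follower must guard against a continuum of comparators at once.

**Online Learning Tools.** Our algorithm builds on the Prod update [Cesa-Bianchi et al., 2007], universal portfolios [Cover, 1991], and the combination of learners at constant cost [Sani et al., 2014]. Absorbing a second-order regret term into a quadratic gain is a standard route to fast rates [Koolen et al., 2016].

## 2 Preliminaries

A leader $a$ and a follower $b$ compete on $n$ battlefields. We scale the budgets so that the follower has $1$ and the leader has $\rho>0$, and we put $s=\rho/(1+\rho)$. Battlefield $j$ is worth $v_j>0$ to the leader and $w_j>0$ to the follower, where $\sum_j w_j=1$.

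Products and powers of vectors are coordinatewise, and $f\cdot h$ is the dot product. We write
$$|f|=\sum_j f_j,\qquad \langle f\rangle=\sum_j w_jf_j,\qquad \|f\|^2=\langle f^2\rangle,\qquad \Delta=\{y\ge0:|y|=1\}.$$

If the leader allocates $x\ge0$ and the follower allocates $y\in\Delta$, the leader's *share* of battlefield $j$ is $p_j=x_j/(x_j+y_j)$. Following Liu et al., we set $p_j=0$ whenever $x_j=0$. The utilities are
$$u_a(x,y)=v\cdot p,\qquad u_b(x,y)=1-\langle p\rangle .$$
The function $u_b(x,\cdot)$ is concave and differentiable on $\Delta$. Its gradient is $g_j=w_jx_j/(x_j+y_j)^2$, with $g_j=0$ if $x_j=0$. In all cases,
$$g_jx_j=w_jp_j^2,\qquad g_jy_j=w_jp_j(1-p_j). \tag{1}$$
In particular, $0\le g\cdot y\le1/4$. The *Stackelberg value* $\mathrm{Val}$ is the maximum of $u_a(x,y)$ over all $x\ge 0$ with $|x|=\rho$ and all best responses $y$ to $x$.

A *play* of the repeated game is any sequence $(x^t,y^t)_{t=1}^T$ with
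$$y^t\in\Delta,\qquad x^t\ge0,\qquad \sum_t|x^t|\le\rho T .$$
A bar denotes an average over rounds. The follower's *regret* and *linearized regret* are
$$\mathrm{Reg}=\max_{y\in\Delta}\sum_t\big[u_b(x^t,y)-u_b(x^t,y^t)\big],\qquad \mathrm{LReg}=\max_{y\in\Delta}\sum_t g^t\cdot(y-y^t).$$
By concavity, $\mathrm{Reg}\le\mathrm{LReg}$. A *gradient follower* is an algorithm that guarantees $\mathrm{LReg}\le o(T)$.

Standard algorithms yield gradient followers, although the gradients are unbounded. On $\{y\in\Delta:y\ge\varepsilon w\}$, identity (1) gives $g_j\le1/(4\varepsilon)$. Online gradient ascent on this set therefore has linearized regret $R=O(\sqrt T/\varepsilon)$ against the set [Zinkevich, 2003]. Comparing with $(1-\varepsilon)y+\varepsilon w$ gives $(1-\varepsilon)\mathrm{LReg}\le R+\varepsilon T/4$, which is sublinear for $\varepsilon=T^{-1/4}$. The same argument applies to any online linear optimization algorithm with such a bound on $R$.

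## 3 The Leader's Optimal Commitment in Terms of Shares

In this section, we derive a one-round identity that links the leader's shares to the follower's gradient. It identifies the optimal commitment, and it can be summed over rounds.

**Definition 1.** A vector $p^*\in[s/2,1]^n$ is *balanced* if $\langle p^{*2}\rangle=s\langle p^*\rangle$. For such a vector, let $\mu=\langle p^*\rangle$, $\lambda=(1-s)\mu$, and
$$x^*=\frac{w\,p^{*2}}{\lambda},\qquad y^*=\frac{w\,p^*(1-p^*)}{\lambda},\qquad \pi=\frac{x^*}{\rho},$$
$$\tau(p)=\frac1s\big\langle(2p^*-s)(p-p^*)\big\rangle=\frac1s\big\langle 2pp^*-p^{*2}\big\rangle-\langle p\rangle .$$

The two expressions for $\tau$ agree because $p^*$ is balanced. Since $\mu^2\le\langle p^{*2}\rangle=s\mu$, we have
$$s/2\le\mu\le s,\qquad \langle p^{*2}\rangle=\lambda\rho,\qquad \langle p^*(1-p^*)\rangle=\lambda. \tag{2}$$
Hence $|x^*|=\rho$ and $y^*,\pi\in\Delta$.

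**Lemma 1.** *Let $p^*$ be balanced, $x\ge0$, $y\in\Delta$ and $f\in\mathbb R^n$. Put $\sigma_j=p_j^{*2}f_j/\lambda+\lambda x_j/w_j-2p_jp_j^*$. Then*
$$\pi\cdot f-g\cdot y=\tau(p)+\|p-p^*\|^2+\lambda\Big(1-\frac{|x|}{\rho}\Big)+\frac{\langle\sigma\rangle}{\rho}. \tag{3}$$
*If $f=g$, then $\sigma\ge0$.*

*Proof.* The definition of $\sigma$ and (2) give
$$\pi\cdot f=\frac{\langle\sigma\rangle}{\rho}+\lambda\Big(1-\frac{|x|}{\rho}\Big)+\frac1\rho\big\langle2pp^*-p^{*2}\big\rangle .$$
Substituting $1/\rho=1/s-1$ and subtracting $g\cdot y=\langle p-p^2\rangle$ yields (3). If $f=g$, then by (1) the first two terms of $\sigma_j$ have product $(p_jp_j^*)^2$. The AM–GM inequality gives $\sigma_j\ge0$. ∎

Next, we choose the balanced vector that matches the leader's values.

**Lemma 2.** *There is $\beta>0$ such that $p_j^*=\min\{1,\ s/2+\beta v_j/w_j\}$ is balanced. With $\kappa=s/(2\beta)$, we have*
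$$v\cdot p\le v\cdot p^*+\kappa\,\tau(p)\quad\text{for all }p\in[0,1]^n,\qquad\text{and}\qquad\kappa\le\frac2s\,v\cdot p^*. \tag{4}$$

*Proof.* The quantity $\langle p^{*2}\rangle-s\langle p^*\rangle$ is continuous in $\beta$. It equals $-s^2/4$ at $\beta=0$ and $1-s$ for large $\beta$, so it has a positive root. For every $j$,
$$\beta v_j(p_j-p_j^*)\le w_j(p_j^*-s/2)(p_j-p_j^*).$$
This is an equality if $p_j^*<1$. If $p_j^*=1$, it holds because $p_j\le p_j^*$ and $\beta v_j\ge w_j(p_j^*-s/2)$. Summing over $j$ gives the first inequality. Taking $p=0$, where $\tau(0)=-\mu\le-s/2$, gives the second. ∎

From now on, $p^*$ and $\kappa$ are those of Lemma 2 unless stated otherwise.

**Corollary 1.** *The pair $(x^*,y^*)$ is the unique Stackelberg equilibrium, and $\mathrm{Val}=v\cdot p^*$.*

*Proof.* At $(x^*,y^*)$ the shares are $p^*$, and $g_j=\lambda$ for all $j$. Thus $y^*$ is a best response. It is the only one, because $x^*>0$ makes $u_b(x^*,\cdot)$ strictly concave.

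Now let $y$ be a best response to any $x$ with $|x|=\rho$. Then $g\cdot(\pi-y)\le0$, so (3) and (4) give $v\cdot p\le v\cdot p^*$. Equality forces $p=p^*$ and $\sigma=0$. The equality case of AM–GM then gives $x=x^*$. ∎

For example, $v=(1,5)$, $w=(2/3,1/3)$ and $\rho=2$ give $p^*\approx(0.3905,0.9050)$ and $\mathrm{Val}\approx4.915$, as computed by Liu et al.

**Technical Remark:** The comparator $\pi$ is the leader's equilibrium allocation scaled to the follower's budget. By (3) and (4), whenever the leader spends at most $\rho$ and earns more than $\mathrm{Val}$, the follower gains by moving slightly toward a copy of the leader's optimal commitment.

## 4 Gradient Followers

Summing the identity over rounds determines the long-run value of the game against every gradient follower.

**Theorem 1.** *Every play satisfies*
$$\sum_t u_a(x^t,y^t)+\kappa\sum_t\|p^t-p^*\|^2\le T\cdot\mathrm{Val}+\kappa\,\mathrm{LReg},$$
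*where $0<\kappa\le2\,\mathrm{Val}/s$. Conversely, if $x^t=x^*$ for all $t$, the leader earns at least $T\cdot\mathrm{Val}-C\sqrt{T\cdot\mathrm{Reg}}$, where $C$ depends only on the game.*

*Proof.* Sum (3) over $t$ with $f=g^t$. The budget terms have a nonnegative sum, and $\sigma\ge 0$. Hence
$$\sum_t\tau(p^t)+\sum_t\|p^t-p^*\|^2\le\mathrm{LReg},$$
and (4) gives the first claim.

Since $x^*>0$, the function $u_b(x^*,\cdot)$ is strongly concave on $\Delta$. So for some $c_0>0$,
$$u_b(x^*,y^*)-u_b(x^*,y)\ge c_0\|y-y^*\|^2\quad\text{for all }y\in\Delta. \tag{5}$$
Against the constant strategy $x^*$, this gives $c_0\sum_t\|y^t-y^*\|^2\le\mathrm{Reg}$. The function $u_a(x^*,\cdot)$ is Lipschitz, so the second claim follows from Cauchy–Schwarz. ∎

Against a gradient follower, the leader's optimal average utility therefore tends to $\mathrm{Val}$. Any leader who attains it has $\frac1T\sum_t\|p^t-p^*\|^2\to0$, so the follower also receives its Stackelberg utility in the limit.

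## 5 A Follower That Concedes Only a Constant

The bound in Theorem 1 still lets the leader's gain grow with $T$. In this section, we remove that growth and also make the regret logarithmic.

The follower mixes two proposals. The first, $\alpha$, shifts budget toward battlefields with high marginal utility at a rate that never decays. It defends against manipulation. The second, $\hat y$, learns the best fixed allocation one battlefield at a time, with a multiplier $\theta$ enforcing the budget.

**Algorithm 1.** Given $T\ge2$, let $\eta=1/24$ and $Z=\{k/T:k=1,\dots,T^2\}$. Initialize $\alpha=w$, and $H_j(z)=T^{-2}$ for every battlefield $j$ and every $z\in Z$. In each round:

1. Compute the following value and a minimizer $\theta$:
$$\Phi=\min_{\theta\ge0}\Big\{\theta+\sum_jw_j\ln\sum_{z\in Z}e^{-\theta z}H_j(z)\Big\}.$$
2. Let $\zeta_j$ be the mean of $z$ under probabilities proportional to $e^{-\theta z}H_j(z)$. Put $\hat y=w\zeta/\langle\zeta\rangle$ and play
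$$y=\frac{\alpha+e^{\Phi}\hat y}{|\alpha|+e^{\Phi}}.$$
3. Observe the shares $1-p_j$ and compute $g_j=w_jp_j(1-p_j)/y_j$. Update
$$\alpha_j\leftarrow\alpha_j\big(1+\eta(g_j-g\cdot y)\big),\qquad H_j(z)\leftarrow H_j(z)\big(1+\eta g_j(z-y_j/w_j)\big).$$

The algorithm is deterministic. It stores $O(nT^2)$ numbers and solves one univariate convex problem per round.

**Theorem 2.** *Suppose the follower runs Algorithm 1. For all leader values $v>0$, every budget $\rho>0$ and every play,*
$$\mathrm{Reg}\le48\ln T+19$$
*and*
$$\sum_t u_a(x^t,y^t)+\frac{3\kappa}{4}\sum_t\|p^t-p^*\|^2\le\Big(T+\frac{96}{s}\ln\frac2s\Big)\mathrm{Val}.$$

The proof uses three lemmas, which are proved in Appendix A. A superscript $T+1$ refers to the state after the last update.

**Lemma 3.** *Algorithm 1 is well defined, its allocations are strictly positive, and $|\alpha^{T+1}|+e^{\Phi^{T+1}}\le2$.*

**Lemma 4.** *We have $\Phi^{T+1}\ge\eta(\mathrm{Reg}-2)-2\ln T$.*

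The third lemma is the main step. A constant learning rate normally incurs a second-order error in every round. Here the nonnegative terms of (3) pay for that error, however large the gradient is.

**Lemma 5.** *For every balanced $p^*$, every $x\ge0$ and every $y\in\Delta$,*
$$\frac1\eta\sum_j\pi_j\ln\big(1+\eta(g_j-g\cdot y)\big)\ \ge\ \tau(p)+\frac34\|p-p^*\|^2+\lambda\Big(1-\frac{|x|}{\rho}\Big).$$

*Proof of Theorem 2.* Lemmas 3 and 4 give $\mathrm{Reg}\le24(2\ln T+\ln2)+2\le48\ln T+19$.

Let $p^*$ be any balanced vector. By (2), $\pi_j/w_j=p_j^{*2}/(s\mu)\le2/s^2$. Jensen's inequality and Lemma 3 give
$$\sum_j\pi_j\ln\frac{\alpha_j^{T+1}}{w_j}=\sum_j\pi_j\ln\frac{\alpha_j^{T+1}}{\pi_j}+\sum_j\pi_j\ln\frac{\pi_j}{w_j}\le\ln2+\ln\frac2{s^2}=2\ln\frac2s .$$
Since $\alpha_j^{T+1}/w_j=\prod_t\big(1+\eta(g_j^t-g^t\cdot y^t)\big)$, summing Lemma 5 over the rounds yields
$$\sum_t\tau(p^t)+\frac34\sum_t\|p^t-p^*\|^2\le48\ln\frac2s. \tag{6}$$
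Now take the vector $p^*$ of Lemma 2 and apply (4). ∎

The order of the regret cannot be improved, even by a follower who ignores manipulation.

**Proposition 1.** *Let $n=2$, $w=(1/2,1/2)$ and $\rho=1$. Every follower algorithm, possibly randomized, has expected regret $\Omega(\log T)$ against some sequence of leader allocations.*

## 6 Leader's Advantage over Mean-Based Followers

Many algorithms choose an allocation that would have done well against the past. We call a possibly randomized follower *mean-based* if there are $\varepsilon_T\to0$ such that, against every fixed leader sequence and in every round $t$,
$$\mathbb E\Big[\max_{y\in\Delta}\sum_{k<t}u_b(x^k,y)-\sum_{k<t}u_b(x^k,y^t)\Big]\le\varepsilon_TT .$$
This adapts the notion of Braverman et al. [2018] to continuous actions. It includes fictitious play. It also includes follow-the-regularized-leader applied to the utilities themselves, with a regularizer of range $o(T)$.

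**Theorem 3.** *Suppose $(x^*,y^*)$ is not a Nash equilibrium. There are $c>0$ and, for each $T$, a fixed leader sequence with $|x^t|=\rho$ that earns expected utility at least $(\mathrm{Val}+c)T-o(T)$ against every mean-based follower.*

Liu et al. [2024, Lemma 5] prove that the Stackelberg equilibrium can be a Nash equilibrium only if $v_j/w_j$ takes at most two values. Theorem 3 therefore applies to every game with three or more distinct value ratios.

## 7 Multiple Followers and Other Contest Rules

With several followers, each battlefield is still divided in proportion to all investments. An empty battlefield is split equally among the followers.

**Identical budgeted followers.** Suppose $m\ge2$ followers each have budget $1$ and values $w$. The leader's budget fraction is now $s_m=\rho/(\rho+m)$. Let $\mathrm{Val}_m$ be the leader's best utility over all pure commitments and all pure Nash equilibria of the followers. We write $r^+=\max\{r,0\}$.

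**Theorem 4.** *In every play with no empty battlefield, the leader earns at most*
$$\Big(T+\frac2{s_m}\sum_i\mathrm{LReg}_i^+\Big)\mathrm{Val}_m .$$
*If all followers run Algorithm 1, the leader earns at most $(T+134\,m/s_m)\mathrm{Val}_m$. Conversely, some constant strategy earns at least $T\cdot\mathrm{Val}_m-C\sqrt{T\sum_i\mathrm{Reg}_i}$, where $C$ depends only on the game.*

**Heterogeneous followers with costs.** Consider one battlefield and $m\ge1$ followers without budgets. Follower $i$ invests $y_i\ge0$, wins the share $q_i$, and receives $V_iq_i-y_i$, where $V_i>0$. If the total investment is $X>0$, its marginal utility is $g_i-1$, where $g_i=V_i(1-q_i)/X$. For $p\in[0,1]$, define
$$S(p)=\min\Big\{S\ge0:\ \sum_i(1-S/V_i)^+\le1-p\Big\}.$$

**Theorem 5.** *For $p\in(0,1]$, a one-shot commitment to $pS(p)$ induces a unique pure equilibrium of the followers, in which the leader's share is $p$.*

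*Consider plays with $T\to\infty$ and positive total investment in every round. Suppose that $\sum_t(g_i^t-1)(z-y_i^t)\le o(T)$ for every follower $i$ and every fixed $z\ge0$. Then the leader's average investment and share satisfy $\bar x\ge\bar p\,S(\bar p)-o(1)$.*

Thus no dynamic strategy buys a share more cheaply than a commitment does. If the followers learn separately on each of several battlefields, the theorem applies to each battlefield.

**Tullock contest rules.** Return to one budgeted follower. Let $p_j=c_jx_j^{r_j}/(c_jx_j^{r_j}+y_j^{r_j})$, where $c_j>0$ and $r_j\in(0,1]$, and again set $p_j=0$ if $x_j=0$.

**Theorem 6.** *Consider plays with $T\to\infty$, strictly positive follower allocations and $\mathrm{LReg}\le o(T)$. Suppose $\bar x\to x^\infty$ and $\bar p\to p^\infty$. Then there are a pure commitment $x^\circ\le x^\infty$ and a best response to it that give the leader exactly the shares $p^\infty$.*

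This theorem does not involve the leader's values. A single commitment reproduces the long-run shares of any dynamic strategy and spends no more on any battlefield.

## 8 Conclusion and Future Work

In the two-player Lottery Colonel Blotto game, the Stackelberg value is the exact long-run value of playing against a gradient follower. A follower who knows nothing about the leader can keep the total excess constant while having logarithmic regret. Mean-based followers concede a linear excess whenever the Stackelberg equilibrium is not a Nash equilibrium.

Three questions remain. First, we do not determine the leader's value against several budgeted followers with different values or budgets. Second, our followers observe their shares, and the best guarantees from win-or-lose feedback are unknown. Finally, it would be useful to achieve the bounds of Theorem 2 with $O(n)$ work per round.

## A OMITTED PROOFS FROM SECTION 5

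**Proof of Lemma 3.** By (1), every update factor is at least $1-\eta/4>0$. Hence $\alpha$, $H$ and $y$ stay positive.

The function minimized in Step 1 is convex in $\theta$. Its derivative is $1-\langle\zeta\rangle$, which tends to $1-1/T>0$ as $\theta\to\infty$. So the minimum is attained, and the derivative there is nonnegative. This gives $\langle\zeta\rangle\le1$ and $\hat y\ge w\zeta$.

Let primes denote the state after an update. We evaluate the new objective at the old $\theta$, and then use Jensen's inequality and $g\ge0$:
$$\Phi'\le\Phi+\sum_jw_j\ln\big(1+\eta g_j(\zeta_j-y_j/w_j)\big)\le\Phi+\ln\big(1+\eta\,g\cdot(\hat y-y)\big).$$
Put $W=|\alpha|+e^\Phi$. By the choice of $y$ in Step 2,
$$W'\le W+\eta\,g\cdot\big(\alpha+e^\Phi\hat y-Wy\big)=W.$$
Initially $|\alpha|=1$, and taking $\theta=0$ shows that $\Phi\le0$. Thus $W\le2$ throughout. ∎

**Proof of Lemma 4.** Fix a round, a battlefield $j$ and $z\in Z$. Put
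$$d=\frac{w_jz-y_j}{x_j+y_j}>-1,\qquad \xi=g_j(z-y_j/w_j)=p_jd .$$
Replacing $y_j$ by $w_jz$ changes the follower's share by $\xi/(1+d)$. We have
$$\frac{\xi}{1+d}\le\frac{\xi}{1+\xi}\le\ln(1+\xi)\le\frac1\eta\ln(1+\eta\xi).$$
The first inequality holds because $\xi$ lies between $0$ and $d$. The last holds by concavity of the logarithm.

Now let $z\in Z^n$ satisfy $\langle z\rangle\le1$. In the definition of $\Phi^{T+1}$, keep only the term $z_j$ of the $j$-th sum. Since $\theta(1-\langle z\rangle)\ge0$,
$$\Phi^{T+1}\ge\sum_jw_j\ln H_j^{T+1}(z_j)\ge-2\ln T+\eta\sum_t\big[u_b(x^t,wz)-u_b(x^t,y^t)\big]. \tag{7}$$

Given $y\in\Delta$, let $\tilde z_j=(1-1/T)y_j/w_j+1/T$, so that $\langle\tilde z\rangle=1$. Let $z_j$ be the largest element of $Z$ that is at most $\tilde z_j$. The battlefields with $\tilde z_j>T$ have total weight at most $1/T$. On every other battlefield $w_jz_j\ge(1-1/T)y_j$, so the follower keeps at least a $1-1/T$ fraction of its share under $y$. Hence $u_b(x,wz)\ge u_b(x,y)-2/T$ for every $x$. Substituting this into (7) and maximizing over $y$ proves the lemma. ∎

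**Proof of Lemma 5.** Truncate the gradient by setting $f_j=\min\{g_j,\,3\lambda/p_j^*\}$, and put $e_j=p_j^*f_j/\lambda\in[0,3]$. For this $f$, the vector in Lemma 1 is $\sigma_j=p_j^*e_j+\lambda x_j/w_j-2p_jp_j^*$. We claim that
$$\sigma_j\ge\frac{p_j^*}{4}(e_j-p_j)^2\ge\frac s8(e_j-p_j)^2. \tag{8}$$
The second inequality holds because $p^*_j\ge s/2$. For the first, there are three cases.

- If $x_j=0$, then $e_j=p_j=\sigma_j=0$.
- If $x_j>0$ and $f_j=g_j$, then (1) gives $e_j\sigma_j=p_j^*(e_j-p_j)^2$, and $0<e_j\le3$.
- If $f_j<g_j$, then $e_j=3$ and $\sigma_j\ge p_j^*(3-2p_j)$. The claim follows from $4(3-2p_j)-(3-p_j)^2=(3+p_j)(1-p_j)\ge0$.

Write $\gamma=g\cdot y$ and decompose
$$f_j-\gamma=\frac{\lambda}{p_j^*}(e_j-p_j)+\frac{\lambda}{p_j^*}(p_j-p_j^*)+(\lambda-\gamma).$$
We have $\pi_j(\lambda/p_j^*)^2=w_j\lambda/\rho$ and $\lambda\le s\le\rho$. Moreover, $\lambda-\gamma=\langle p^*(1-p^*)-p(1-p)\rangle$. The map $p\mapsto p(1-p)$ is $1$-Lipschitz on $[0,1]$, so $(\lambda-\gamma)^2\le\|p-p^*\|^2$. Together with (8), this gives
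$$\sum_j\pi_j(f_j-\gamma)^2\le3\Big[\frac\lambda\rho\|e-p\|^2+\frac\lambda\rho\|p-p^*\|^2+(\lambda-\gamma)^2\Big]\le\frac{24\langle\sigma\rangle}{\rho}+6\|p-p^*\|^2. \tag{9}$$

Finally, $g\ge f\ge0$ and $\gamma\le 1/4$, and $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. Therefore
$$\frac1\eta\sum_j\pi_j\ln\big(1+\eta(g_j-\gamma)\big)\ge\pi\cdot f-\gamma-\eta\sum_j\pi_j(f_j-\gamma)^2 .$$
Substitute (3) and (9). Since $\eta=1/24$, the terms in $\langle\sigma\rangle$ cancel, and $\|p-p^*\|^2$ has coefficient $3/4$. ∎

**Proof of Proposition 1.** Draw $\theta$ from a fixed smooth density on $[1/4,3/4]$ that vanishes at the endpoints and has finite Fisher information $I_0$. In each round, the leader independently plays $(1,0)$ with probability $\theta$ and $(0,1)$ otherwise. The allocation $(z,1-z)$ has expected utility
$$U_\theta(z)=\frac12\Big[1+\frac{\theta z}{1+z}+\frac{(1-\theta)(1-z)}{2-z}\Big].$$
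We have $U_\theta''\le-1/8$ on $[0,1]$. The maximizer $z_\theta$ is interior and satisfies $\varphi(z_\theta)=\theta$, where
$$\varphi(z)=\frac{(1+z)^2}{(1+z)^2+(2-z)^2}.$$
This function is $1$-Lipschitz on $[0,1]$. Hence $U_\theta(z_\theta)-U_\theta(z)\ge(\varphi(z)-\theta)^2/16$.

By the van Trees inequality [Gill and Levit, 1995], every estimator of $\theta$ from $k$ Bernoulli samples has Bayes mean squared error at least
$$\frac{1}{k\,\mathbb E[1/(\theta(1-\theta))]+I_0}\ge\frac1{6k+I_0}.$$
Apply this to the estimator $\varphi(y_1^t)$ with $k=t-1$. We obtain
$$\mathbb E[\mathrm{Reg}]\ge\frac1{16}\sum_{k=0}^{T-1}\frac1{6k+I_0}=\Omega(\log T).$$
Some fixed leader sequence attains at least this average. ∎

## B OMITTED PROOFS FROM SECTION 6

**Proof of Theorem 3.** Some allocation of the budget $\rho$ is strictly better than $x^*$ against $y^*$. The function $u_a(\cdot,y^*)$ is concave, so averaging that allocation with $x^*$ gives a strictly positive $x'$ with $u_a(x',y^*)=\mathrm{Val}+d$ for some $d>0$. Let $L$ be a common Lipschitz constant of $u_a(x^*,\cdot)$ and $u_a(x',\cdot)$. With $c_0$ as in (5), choose $\delta\in(0,1)$ such that
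$$L\sqrt{\frac{2\delta}{c_0(1-\delta)}}\le\frac d2 .$$
The leader plays $x^*$ in the first $T_1=\lceil(1-\delta)T\rceil$ rounds and $x'$ afterwards.

For $t\le T_1$, the mean-based property and (5) give $c_0(t-1)\,\mathbb E\|y^t-y^*\|^2\le\varepsilon_TT$. Thus
$$\sum_{t\le T_1}\mathbb E\|y^t-y^*\|=O(1+T\sqrt{\varepsilon_T}),$$
and these rounds earn at least $T_1\mathrm{Val}-o(T)$.

For $t>T_1$, the history contains at most $\delta T$ rounds of $x'$. Since $u_b\in[0,1]$, we get $c_0T_1\,\mathbb E\|y^t-y^*\|^2\le(\varepsilon_T+\delta)T$. Once $\varepsilon_T\le\delta$, each of these rounds earns at least $\mathrm{Val}+d/2$ in expectation. The theorem follows with $c=\delta d/2$. ∎

## C OMITTED PROOFS FROM SECTION 7

**Proof of Theorem 4.** Follower $i$ faces the sum of all other allocations. This sum acts as one opponent with average budget $\rho'=\rho+m-1$ and budget fraction $s'=\rho'/(1+\rho')>1/2$. Let $h_i$ be this opponent's share vector, and let $h=\frac1m\sum_ih_i$. The leader's shares are $p=mh-(m-1)$. Hence $h\in[\ell,1]^n$, where $\ell=1-1/m$. Note that $s'-\ell=s_m/m$.

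Let $h_j^*$ be the point of $[\ell,1]$ nearest to $s'/2+\beta v_j/w_j$. The quantity $\langle h^{*2}\rangle-s'\langle h^*\rangle$ is negative at $\beta=0$ and positive for large $\beta$. So some $\beta>0$ makes $h^*$ balanced for $s'$. Define $\lambda$, $y^*$ and $\tau$ from $h^*$ and $s'$ as in Definition 1. Put $\kappa=s'/(2\beta)$ and $p^*=mh^*-(m-1)$.

As in Lemma 2, we have $\beta v_j(h_j-h_j^*)\le w_j(h_j^*-s'/2)(h_j-h_j^*)$. The only new case is $h_j^*=\ell$, where $h_j\ge h_j^*$ and $\beta v_j\le w_j(h_j^*-s'/2)$. Since $\tau$ is affine, summing gives
$$v\cdot p\le v\cdot p^*+m\kappa\,\tau(h)=v\cdot p^*+\kappa\sum_i\tau(h_i). \tag{10}$$
At the constant vector $h=\ell$, we have $p=0$ and
$$\tau(h)\le\frac{\langle h^2\rangle}{s'}-\langle h\rangle=-\frac{\ell\,s_m}{m\,s'}\le-\frac{s_m}{2m}.$$
Thus $\kappa\le2\,v\cdot p^*/s_m$.

*The one-shot value.* No battlefield is empty in an equilibrium of the followers, since a follower could seize it at arbitrarily small cost. Lemma 1 and the first-order conditions then give $\tau(h_i)\le0$ for every $i$. By (10), $\mathrm{Val}_m\le v\cdot p^*$.

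Conversely, let $X^*=wh^*/\lambda$. Let the leader play $\tilde x=p^*X^*$, and let every follower play $y^*=(1-h^*)X^*$. The total investment is $X^*$, and $|X^*|=1/(1-s')=\rho+m$. Hence $|\tilde x|=\rho$. Every follower has marginal utility $\lambda$ on every battlefield, so this is an equilibrium. Therefore $\mathrm{Val}_m=v\cdot p^*$.

*The upper bounds.* Summing Lemma 1 gives $\sum_t\tau(h_i^t)\le\mathrm{LReg}_i$. Under Algorithm 1, no battlefield is empty, and (6) gives $\sum_t\tau(h_i^t)\le48\ln4<67$. Substituting either bound into (10) proves the corresponding claim.

*The lower bound.* We use the social concavity argument of Even-Dar et al. [2009]. Let the leader always play $\tilde x$, and write $Y=\sum_iy_i$. By Jensen's inequality, the followers' gains from deviating unilaterally to $y^*$ sum to at least $\sum_j\psi_j(Y_j)$, where
$$\psi_j(Y_j)=w_j\Big[\frac{my_j^*}{\tilde x_j+y_j^*+\ell Y_j}+\frac{\tilde x_j}{\tilde x_j+Y_j}-1\Big].$$
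The middle term is $0$ if $\tilde x_j=0$. Each $\psi_j$ is convex, with $\psi_j(my_j^*)=0$ and $\psi_j'(my_j^*)=-\lambda$. It is strongly convex on $[0,m]$ when $\tilde x_j>0$. Since $|Y|=|my^*|$, the linear terms cancel, and for some $c>0$,
$$\sum_i\mathrm{Reg}_i\ge c\sum_t\sum_{j:\tilde x_j>0}(Y_j^t-my_j^*)^2 .$$
The leader's utility is a Lipschitz function of these coordinates of $Y$. Cauchy–Schwarz completes the proof. ∎

**Proof of Theorem 5.** Given a commitment $x>0$, the followers' optimality conditions are $q_i=(1-X/V_i)^+$. Equilibria therefore correspond to solutions $X>0$ of
$$\frac xX+\sum_i(1-X/V_i)^+=1 .$$
The left side is strictly decreasing in $X$. For $x=pS(p)$ the solution is $X=S(p)$, which proves the first claim. The function $S$ is continuous and bounded on $[0,1]$.

In the repeated game, we have $g_iy_i=V_iq_i(1-q_i)$ and $g_i(X-y_i)=V_i(1-q_i)^2$. The hypothesis at $z=0$ and Jensen's inequality give
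$$\bar y_i\le V_i\bar q_i(1-\bar q_i)+o(1).$$
For each fixed $z$, the hypothesis gives $z(\bar g_i-1)\le V_i/4+o(1)$. Hence $\limsup\bar g_i\le1$. Cauchy–Schwarz gives
$$V_i(1-\bar q_i)^2\le\bar g_i(\bar X-\bar y_i).$$

Suppose that $\bar x\le\bar p\,S(\bar p)-\varepsilon$ along a subsequence, for some $\varepsilon>0$. All averages are bounded there, so we may assume that they converge. Denote the limits by $x,p,X,y_i,q_i$, and put $t_i=V_i(1-q_i)$. The two displayed inequalities become
$$y_i\le q_it_i,\qquad y_i\le X-(1-q_i)t_i=q_iX-(1-q_i)(t_i-X).$$
Use the first when $t_i\le X$ and the second otherwise. This gives $y_i\le q_iX-(1-q_i)(t_i-X)^+$.

Let $t=\max_it_i$. Since $1-q_i\ge p$,
$$x=X-\sum_iy_i\ge pX+p\,(t-X)^+\ge p\,t .$$
Also $q_i\ge(1-t/V_i)^+$ for every $i$, and $\sum_iq_i=1-p$. Hence $t\ge S(p)$, so $x\ge pS(p)$. This is a contradiction. ∎

**Proof of Theorem 6.** Let $k_j=(1+1/r_j)/2\ge1$, and define
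$$A(p)=\sum_jw_jr_jp_j(1-p_j),\qquad b_j(z)=w_jr_jc_j^{-1/r_j}\big[z^{k_j}(1-z)^{1-k_j}\big]^2 .$$
The follower's gradient is $g_j=w_jr_jp_j(1-p_j)/y_j$, and $x_j/y_j=\big(p_j/(c_j(1-p_j))\big)^{1/r_j}$. Hence
$$g\cdot y=A(p),\qquad g_jx_j=b_j(p_j).$$

The function $A$ is concave. Comparing with the allocation that puts everything on battlefield $j$ gives $\bar g_j\le A(\bar p)+\mathrm{LReg}/T$. The function $\sqrt{b_j}$ is convex, because it is a multiple of the perspective of $z^{k_j}$ evaluated at $(z,1-z)$. Jensen's inequality and Cauchy–Schwarz give $b_j(\bar p_j)\le\bar g_j\bar x_j$. In the limit,
$$b_j(p_j^\infty)\le A(p^\infty)\,x_j^\infty\quad\text{for all }j, \tag{11}$$
where $b_j(1)=\infty$ if $r_j<1$.

If $A(p^\infty)=0$, then (11) forces $p^\infty=0$, and $x^\circ=0$ works. Otherwise, put
$$x_j^\circ=\frac{b_j(p_j^\infty)}{A(p^\infty)},\qquad y_j^\circ=\frac{w_jr_jp_j^\infty(1-p_j^\infty)}{A(p^\infty)}.$$
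Then $x^\circ\le x^\infty$ by (11), $y^\circ\in\Delta$, and the resulting shares are $p^\infty$.

The follower's marginal utility is $A(p^\infty)$ wherever $0<p_j^\infty<1$. If $p_j^\infty=1$, then (11) forces $r_j=1$, and the marginal utility is $w_j/(c_jx_j^\circ)=A(p^\infty)$. If $p_j^\infty=0$, then both $y_j^\circ$ and the marginal utility are $0$. The follower's utility is concave because $r_j\le1$, so $y^\circ$ is a best response. ∎
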